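# On estimating Lewis weights with few row queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $p\ge2$ we determine, up to logarithmic factors, how many quantum row queries are needed to estimate all $\ell_p$-Lewis weights of a rank-$d$ matrix in $\mathbb R^{n\times d}$ to relative error $\varepsilon$. For $\varepsilon$ below an absolute constant and $n\ge d/\varepsilon$, the answer is $\widetilde\Theta(\sqrt{nd/\varepsilon})$. Our upper bound is polynomial in $p$, and some polynomial dependence on $p$ is unavoidable. For $p\ge4$, earlier reductions to leverage scores need precision inverse polynomial in $d$, and the best resulting bound was $\widetilde O(\sqrt n\,d/\varepsilon)$. We remove this loss by sampling rows with random *complex* weights that pass through holomorphic maps without bias. The resulting iteration estimates the true Lewis weights from $\mathrm{poly}(p)\cdot\widetilde O(d/\varepsilon^2)$ adaptively sampled rows.

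## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d$ and rows $a_1^\top,\dots,a_n^\top$. The *leverage score* $\sigma_i(A)=a_i^\top(A^\top A)^{-1}a_i$ is the largest share of $\|Ax\|_2^2$ that row $i$ can contribute. The corresponding quantities for the $\ell_p$-norm are the *Lewis weights* $w=w_p(A)$ [Lew78], determined by
$$w=\sigma\big(W^{\frac12-\frac1p}A\big),\qquad W=\mathrm{Diag}(w).\tag{1}$$
They are the sampling probabilities behind $\ell_p$ subspace embeddings [CP15], and they define the Lee–Sidford barrier for linear programming [LS19]. One $d\times d$ matrix encodes all of them: if $M_*=A^\top W^{1-2/p}A$, then $w_i=(a_i^\top M_*^{-1}a_i)^{p/2}$.

A vector $\hat w$ is an *$\varepsilon$-estimate* if $(1-\varepsilon)w\le\hat w\le(1+\varepsilon)w$. This is the strongest of the three notions of approximation studied by Apers, Gribling and Sidford [AGS24]. The other two only ask that (1) hold approximately, on one side or on both.

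For fixed $p<4$, Cohen and Peng [CP15] obtain $\varepsilon$-estimates from $\widetilde O(1)$ leverage score computations of precision $O(\varepsilon)$. For $p\ge4$, a similar number of *exact* computations suffices [FLPS22, GSZ26, Pad26], but the known guarantees for approximate computations degrade with the dimension. By post-processing the one-sided weights of Lee [Lee16], the note [AGS24] showed that precision $\varepsilon/\mathrm{poly}(p,d)$ is enough. The best such result we know of is due to Padmanabhan [Pad26, Theorem 1.5], who uses $\widetilde O(p)$ computations of precision $O(\varepsilon/(p^2\sqrt d))$.

Precision is especially costly for algorithms that cannot afford to read $A$. The quantum algorithm of Apers and Gribling [AG23] computes leverage scores to precision $\delta$ with $\widetilde O(\sqrt{nd}/\delta)$ row queries. Combining it with [AGS24], they estimate Lewis weights with $\widetilde O(\sqrt n\,d^{7/2}/\varepsilon^2)$ queries. Substituting [Pad26] gives $\mathrm{poly}(p)\cdot\widetilde O(\sqrt n\,d/\varepsilon)$, which is still sublinear only when $n\gg d^2$.

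We show that the entire overhead in $d$ can be removed, and we find the optimal dependence on $\varepsilon$. Throughout, $\widetilde O$ hides polylogarithmic factors in $n$, $p$ and the inverse accuracy.

**Theorem 1 (Query complexity of Lewis weights).** *Let $p\ge2$ and $0<\varepsilon<1$, and consider matrices $A\in\mathbb R^{n\times d}$ of rank $d$.*

*(a) There is a quantum algorithm that makes $\widetilde O(p^7\sqrt{nd/\varepsilon})$ row queries and, with probability at least $2/3$, outputs a matrix $Q$ such that $\big((a_i^\top Qa_i)^{p/2}\big)_{i\in[n]}$ is an $\varepsilon$-estimate of $w_p(A)$.*

*(b) Let $\varepsilon$ be below a suitable absolute constant. Suppose a quantum algorithm outputs, with probability at least $2/3$, classical data from which an $\varepsilon$-estimate of every $w_i$ can be computed given $i$ and $a_i$. If $n\ge d/\varepsilon$, it makes $\Omega(\sqrt{nd/\varepsilon})$ row queries in the worst case. If $d\ge p/\varepsilon$ and $n\ge pd/\varepsilon$, it makes $\Omega(\sqrt{pnd/\varepsilon})$.*

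We do not determine the exponent of $p$, and part (a) bounds only queries. The main ingredient is a classical sampling result, which is also time-efficient.

**Theorem 2 (Lewis weights from few sampled rows).** *Let $A\in\mathbb R^{n\times d}$ have rank $d$ and at most $r$ nonzeros per row, and let $p\ge2$ and $0<\varepsilon<1$. Starting from a factor-2 spectral approximation of $A^\top A$, one can use $\widetilde O(p^2)$ rounds, each sampling $\widetilde O(p^{10}d/\varepsilon^2)$ rows, to find with probability at least $0.99$ a matrix $N$ with*
$$\big(1-\tfrac{\varepsilon}{4p}\big)M_*\preceq N\preceq\big(1+\tfrac\varepsilon{4p}\big)M_*.$$
*In particular, the numbers $(a_i^\top N^{-1}a_i)^{p/2}$ form an $\varepsilon$-estimate. In the exact arithmetic model of Section 2, the whole procedure takes*

- *$\widetilde O(p^7\sqrt{nd}/\varepsilon)$ row queries and time $\mathrm{poly}(p)\cdot\widetilde O(r\sqrt{nd}/\varepsilon+d^\omega/\varepsilon^2)$ on a quantum computer with QRAM, or*
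- *time $\mathrm{poly}(p)\cdot\widetilde O(\mathrm{nnz}(A)+d^\omega/\varepsilon^2)$ classically.*

The difficulty is that $M_*$ is well conditioned in Frobenius norm, whereas a sample of $\widetilde O(d)$ rows is accurate only in spectral norm. Passing between the two costs $\sqrt d$. One may hope that sampling errors cancel, but matrix inversion turns centered errors into biased ones [DLDM21, NLLM25], and the bias is subject to the same $\sqrt d$ loss.

We run the matrix iteration of Gribling, Sidford and Zhang [GSZ26] on samples that create no bias. Each row receives a random complex weight $z$ that is usually zero, yet satisfies $\mathbb E\,h(z)=h(1)$ for all functions $h$ holomorphic on a suitable disc. Every later iterate is a holomorphic function of $z$. The whole trajectory is therefore a martingale, and we bound its variance with no polynomial loss in $d$.

Using complex noise to cancel the bias of analytic functions is an old idea in statistics, see e.g. [Ste89]. Our use of a random order to control the variance follows Kyng and Sachdeva [KS16]. The step from $1/\varepsilon$ to $1/\sqrt\varepsilon$ is a Newton correction that squares a spectral error, much as for resistance sparsifiers [CGP+18]. We estimate its residual with Jordan's method [Jor05, CHJ22].

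As an application, take $p=\mathrm{polylog}(n)$. Up to polylogarithmic factors, the Hessian of the Lewis weight barrier is $B^\top\mathrm{Diag}(w_p(B))B$, where $B$ is the constraint matrix rescaled by the slacks [LS19]. Theorem 2 followed by quantum spectral approximation computes this matrix to a constant factor with $\widetilde O(\sqrt{nd})$ queries. This improves the bound $\widetilde O(\sqrt n\,d^{7/2})$ of [AG23, Table 2] and matches the cost for the logarithmic barrier.

## 2 Preliminaries

Zero rows have weight zero and are left out of all sums. Put $\beta=\frac p2-1$ and
$$\tau_i(M)=a_i^\top M^{-1}a_i,\qquad \Psi(M)=\sum_i\tau_i(M)^\beta a_ia_i^\top,$$
where powers use the principal branch. The matrix $M_*$ is the unique positive definite solution of $\Psi(M)=M$. Its inverse minimizes the strictly convex function
$$f(Q)=-\log\det Q+\tfrac2p\sum_i(a_i^\top Qa_i)^{p/2},\tag2$$
see [CP15, GSZ26].

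Let $\mathbb S$ be the space of complex $d\times d$ matrices with $X^\top=X$, with inner product $\langle X,Y\rangle=\mathrm{tr}(X^*Y)$. For real $N\succ0$, write $\|X\|_N$ and $|X|_N$ for the spectral and Frobenius norms of $N^{-1/2}XN^{-1/2}$. "In coordinates where $N=I$" means that we replace each $a_i$ by $N^{-1/2}a_i$ and each $X$ by $N^{-1/2}XN^{-1/2}$. Derivatives of maps are denoted by primes.

We measure the size of random matrices in two ways.

**Definition (Scalar and matrix deviation).** For a random element $y$ of a complex Hilbert space, and a random $X\in\mathbb S$, let
$$\mathsf s(y)^2=\sup_{\|x\|\le1}\mathbb E|\langle x,y\rangle|^2,\qquad \mathsf m(X)^2=\|\mathbb E X^*X\|=\sup_{\|x\|_2\le 1}\mathbb E\|Xx\|_2^2 .$$
We write $\mathsf s_N(X)$ and $\mathsf m_N(X)$ for these quantities evaluated at $N^{-1/2}XN^{-1/2}$.

Both are seminorms, and $\mathsf s(Hy)\le\|H\|\,\mathsf s(y)$ for a deterministic linear map $H$. For $X\in\mathbb S$, the matrix $XX^*$ is the complex conjugate of $X^*X$, so also $\|\mathbb EXX^*\|=\mathsf m(X)^2$. Moreover,
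$$\text{if }\widetilde N\succeq\lambda N,\text{ then replacing }N\text{ by }\widetilde N\text{ increases }\|\cdot\|_N,\ |\cdot|_N,\ \mathsf s_N,\ \mathsf m_N\text{ by a factor of at most }1/\lambda.\tag3$$
Indeed, the two normalizations differ by the map $X\mapsto BXB^\top$ with $B=\widetilde N^{-1/2}N^{1/2}$, and $\|B\|^2\le1/\lambda$.

A row query returns $a_i$ given $i$, and may be made in superposition. Running times count exact arithmetic operations, with unit cost for elementary functions and for draws from one-dimensional distributions. Quantum running times assume QRAM. We use the following known results.

- **(F1) Matrix Freedman inequality** [Tro11]. Let $Y_1,Y_2,\dots$ be a finite martingale difference sequence of complex $m\times m$ matrices with $\|Y_l\|\le b$. Suppose that $\|\sum_l\mathbb E_{l-1}Y_lY_l^*\|$ and $\|\sum_l\mathbb E_{l-1}Y_l^*Y_l\|$ are at most $V$ almost surely. Then $\Pr[\|\sum_lY_l\|\ge x]\le2m\exp\big(-x^2/(2V+2bx/3)\big)$.
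- **(F2) Spectral approximation** [AG23, Theorem 3.1; CLM+15]. With high probability one can find $M_0$ with $A^\top A\preceq M_0\preceq2A^\top A$. This takes $\widetilde O(\sqrt{nd})$ quantum queries and time $\widetilde O(r\sqrt{nd}+d^\omega)$, or classical time $\widetilde O(\mathrm{nnz}(A)+d^\omega)$.
- **(F3) Sampling by Grover search** [AdW22]. Let $q\in[0,1]^n$ satisfy $\sum_iq_i\le m$, where $m\ge1$. A set containing each $i$ independently with probability $q_i$ can be drawn with $\widetilde O(\sqrt{nm})$ evaluations of $q$ and as much additional time. The cost is polylogarithmic in the inverse failure probability.
- **(F4) Quantum mean estimation** [Mon15]. The mean of a real random variable of variance at most $V$ can be estimated to additive error $x\le\sqrt V$, with any constant success probability below 1, using $\widetilde O(\sqrt V/x)$ quantum samples.

Next we introduce the complex weights. For $0<q<1$ let $R=2/q-1$. The distribution $\mathcal D_q$ has mass $1-q$ at $0$, and otherwise takes the value $Re^{\mathrm i\theta}$, $\theta\in[0,2\pi)$, with density
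$$\frac1{2\pi}\left(\frac{R^2-1}{|Re^{\mathrm i\theta}-1|^2}-(1-q)\right).$$
Let $\mathcal D_1$ be the point mass at $1$.

**Lemma 1.** *For $0<q<1$, $\mathcal D_q$ is a probability distribution. If $z\sim\mathcal D_q$ and $h$ is holomorphic on a neighborhood of the disc $|z|\le R$, then $\mathbb E\,h(z)=h(1)$. Moreover, $|z-1|\le2/q$ on this disc, and $\mathbb E|z-1|^2\le4/q$.*

*Proof.* The fraction is the Poisson kernel of the disc at the point $1$. It is at least $\frac{R-1}{R+1}=1-q$, so the density is nonnegative. The Poisson formula and the mean value property give
$$\mathbb E\,h(z)=(1-q)h(0)+h(1)-(1-q)h(0)=h(1).$$
Taking $h=1$ shows that the total mass is one. Finally, $R+1=2/q$ and $\mathbb E|z-1|^2=qR^2-1$. ∎

## 3 Main result

Below, $C$ denotes absolute constants that may change from line to line. We fix an absolute constant $K$ that is large compared with all of them. For an accuracy $0<\delta\le1$, set
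$$L=K\log\frac{2np}\delta,\qquad\eta=\frac1{p^2},\qquad T=\lceil p^2L\rceil,\qquad\rho=\frac{\delta}{Kp^3L},\qquad k=\frac{Kp^3L^5}{\rho^2}.$$
Note that $L\le\eta T\le2L$ and $k=\widetilde O(p^9/\delta^2)$.

> **Algorithm 1: Lewis iteration with complex sampling**
>
> **Input:** $A$, $p\ge2$, $\delta$, and a real matrix $M_0$ with $A^\top A\preceq M_0\preceq2A^\top A$.
>
> For $t=0,\dots,T-1$:
> 1. Choose $q_i\le 1$ with $\min\{1,k|\tau_i(M_t)|^{p/2}\}\le q_i\le4k|\tau_i(M_t)|^{p/2}$.
> 2. Draw independent weights $z_i\sim\mathcal D_{q_i}$.
> 3. Let $M_{t+1}=(1-\eta)M_t+\eta\sum_iz_i\,\tau_i(M_t)^\beta a_ia_i^\top$.
>
> **Return** $M_T\in\mathbb S$. (Fail if an expression is undefined.)

We compare this with the exact iteration
$$N_0=M_0,\qquad N_{t+1}=F(N_t),\qquad F(M)=(1-\eta)M+\eta\Psi(M).$$
A subscript $t$ on a norm or deviation abbreviates $N_t$.

Our first lemma describes $\Psi$ on the complex ball $\mathcal B(N)=\{M\in\mathbb S:\|M-N\|_N<4\rho\}$. Its second part controls the nonlinear terms without any factor of $d$.

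**Lemma 2.** *Let $N\succ0$ be real with $\Psi(N)\preceq2pN$, and use coordinates where $N=I$. Then $\Psi$ is holomorphic on $\mathcal B(N)$, and the following hold for $M\in\mathcal B(N)$.*

*(a) As an operator on $\mathbb S$, $-\Psi'(N)$ is positive semidefinite with norm at most $2\beta p$. Moreover, $\|\Psi'(M)-\Psi'(N)\|\le Cp^3\rho$.*

*(b) Let $X\in\mathbb S$ be random with $M+X\in\mathcal B(N)$ and $\|X\|_F\le2\rho^2$. Let $E=\Psi(M+X)-\Psi(M)-\Psi'(M)X$. Then*
$$\mathsf m(\Psi'(M)X)\le Cp^2\,\mathsf s(X),\qquad\max\{\mathsf s(E),\mathsf m(E)\}\le Cp^3\rho^2\,\mathsf m(X).$$

*Proof.* Let $u_i=a_i/\|a_i\|_2$ and $v_i=\|a_i\|_2^p$, so that $\sum_iv_iu_iu_i^\top=\Psi(I)\preceq2pI$. Define $U:\mathbb S\to\mathbb C^n$ by $(UX)_i=\sqrt{v_i}\,u_i^\top Xu_i$. Its adjoint is $U^*y=\sum_i\sqrt{v_i}\,y_iu_iu_i^\top$. Since $\|UX\|_2^2\le\sum_iv_i\|Xu_i\|_2^2\le2p\|X\|_F^2$, we have $\|U\|^2\le2p$.

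Every random $y\in\mathbb C^n$ satisfies
$$\max\{\mathsf s(U^*y),\mathsf m(U^*y)\}\le\sqrt{2p}\,\mathsf s(y).\tag4$$
For $\mathsf s$ this follows from the bound on $\|U\|$. For $\mathsf m$, take a unit vector $x$ and sum over coordinates:
$$\mathbb E\|(U^*y)x\|_2^2=\sum_{l=1}^d\mathbb E\Big|\sum_iy_i\sqrt{v_i}\,u_{il}\,(u_i^\top x)\Big|^2\le\mathsf s(y)^2\sum_iv_i|u_i^\top x|^2\le2p\,\mathsf s(y)^2.$$

Let $\hat\tau_i(M)=u_i^\top M^{-1}u_i$. On $\mathcal B(N)$ we have $\|M^{-1}-I\|\le5\rho$, so $\hat\tau_i$ takes values in the disc $|\zeta-1|\le5\rho$. On this disc, $\zeta^\alpha$ is holomorphic and $|\zeta^\alpha-1|\le Cp\rho$ for all real $|\alpha|\le p$. We can write
$$\Psi=U^*g,\qquad g_i(M)=\sqrt{v_i}\,\hat\tau_i(M)^\beta,\qquad g'(M)X=-\beta\,\mathrm{Diag}\big(\hat\tau(M)^{\beta-1}\big)\,U(M^{-1}XM^{-1}).$$
Hence $\|g'(M)+\beta U\|\le Cp^{5/2}\rho$ and $\|g'(M)\|\le Cp^{3/2}$. As $\Psi'(N)=-\beta U^*U$, this proves (a). Together with (4), it also proves the first inequality of (b).

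For the remainder, write $E=U^*y$ with $y=g(M+X)-g(M)-g'(M)X$. Let $b_i=M^{-1}u_i$, a deterministic vector of norm at most 2. The resolvent identity gives
$$\hat\tau_i(M+X)-\hat\tau_i(M)=-b_i^\top Xb_i+(Xb_i)^\top(M+X)^{-1}(Xb_i).$$
The right side has modulus at most $C\|Xb_i\|_2$, and its last term has modulus at most $C\|Xb_i\|_2^2$. The second derivative of $\zeta^\beta$ on the disc is at most $Cp^2$ in modulus. Therefore $|y_i|\le Cp^2\sqrt{v_i}\,\|Xb_i\|_2^2$. For a unit vector $x\in\mathbb C^n$, Cauchy–Schwarz gives
$$|\langle x,y\rangle|^2\le Cp^4\Big(\sum_iv_i\|Xb_i\|_2^2\Big)\Big(\sum_i|x_i|^2\|Xb_i\|_2^2\Big).$$
The first sum is always at most $2p\|XM^{-1}\|_F^2\le Cp\rho^4$. The second has expectation at most $4\,\mathsf m(X)^2$. Thus $\mathsf s(y)\le Cp^{5/2}\rho^2\,\mathsf m(X)$, and (4) finishes the proof. ∎

Next we record the behavior of the exact iteration. Apart from the step size and the form of the invariant, this is the analysis of [GSZ26].

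**Lemma 3.** *For all $t$ we have $N_{t+1}\succeq(1-\eta)N_t$ and $\Psi(N_t)\preceq pN_t$. Moreover, $|N_T-M_*|_{M_*}\le\rho^2$.*

*Proof.* The first claim is immediate. We prove the second by induction. Since $\tau_i(N_0)\le1$, we have $\Psi(N_0)\preceq A^\top A\preceq N_0$. Bernoulli's inequality gives $(1-\eta)^{-p/2}\le1+\eta p\le2$, and so $(1-\eta)^{-\beta}\le1-\eta+\eta p$. If $\Psi(N_t)\preceq pN_t$, it follows that
$$\Psi(N_{t+1})\preceq(1-\eta)^{-\beta}\Psi(N_t)\preceq(1-\eta)pN_t+\eta p\Psi(N_t)=pN_{t+1}.$$

For the last claim, let $h=-\log\det$ and $Q_t=N_t^{-1}$. Then $\nabla h(Q_{t+1})=\nabla h(Q_t)-\eta\nabla f(Q_t)$, so the iteration is mirror descent on (2). Any $P$ on the segment between $Q_t$ and $Q_{t+1}$ satisfies $P^{-1}\succeq(1-\eta)N_t$. Hence
$$\Psi(P^{-1})\preceq(1-\eta)^{-p/2}pP^{-1}\preceq2pP^{-1}.$$
In coordinates where $P=I$, the Hessian of $h$ is the identity and that of $f-h$ is $\beta U^*U$. So on this segment
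$$\nabla^2f\preceq(1+2\beta p)\nabla^2h\preceq\eta^{-1}\nabla^2h.$$
Under this condition and convexity of $f-h$, the Bregman divergence to the minimizer satisfies $D_h(M_*^{-1},Q_t)\le(1-\eta)^tD_h(M_*^{-1},Q_0)$ [GSZ26, Proposition 4].

Here $D_h(M_*^{-1},Q_t)=\sum_\lambda(\lambda-1-\log\lambda)$, summed over the eigenvalues of $M_*^{-1}N_t$. Since $M_*\preceq A^\top A\preceq N_0\preceq 2A^\top A$, the initial value is at most $\mathrm{tr}(M_*^{-1}N_0)\le2\sum_iw_i^{2/p}\le2n$. The final value is therefore at most $2ne^{-L}\le\rho^4/4$. This forces every $\lambda$ into $(0,2]$, where $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$. ∎

We now show that a small perturbation of a nearby complex trajectory stays small in all three senses that we need.

**Lemma 4.** *Let $Z_t,\dots,Z_T\in\mathbb S$ satisfy $Z_{j+1}=F(Z_j)$ and $\|Z_j-N_j\|_j\le\rho$. For $X\in\mathbb S$ with $|X|_t<\rho^2$, define*
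$$X_t=X,\qquad X_{j+1}=F(Z_j+X_j)-F(Z_j).$$
*Then each $X_j$ is a well-defined holomorphic function of $X$, and $|X_j|_j\le2|X|_t$. If $X$ is random, then*
$$\max\{\mathsf s_j(X_j),\mathsf m_j(X_j)\}\le Cp^2L\max\{\mathsf s_t(X),\mathsf m_t(X)\}.$$

*Proof.* By Lemmas 2(a) and 3, $F'(N_j)$ is self-adjoint with respect to $|\cdot|_j$, with spectrum in $[1-\eta-2\eta\beta p,\,1-\eta]\subseteq[0,1-\eta]$. By (3), passing from index $j$ to $j+1$ costs a factor of at most $(1-\eta)^{-1}$. So for $M\in\mathcal B(N_j)$ and $Y\in\mathbb S$,
$$|F'(M)Y|_{j+1}\le(1+C\eta p^3\rho)\,|Y|_j\le\Big(1+\frac1{2T}\Big)|Y|_j.\tag5$$
The ball $\mathcal B(N_j)$ is convex, and $(1+\frac1{2T})^T<2$. Induction on $j$ therefore gives $|X_j|_j\le2|X|_t$ and $\|Z_j+X_j-N_j\|_j\le2\rho$. This proves the first assertion.

Abbreviate $\mathsf s_j=\mathsf s_j(X_j)$ and $\mathsf m_j=\mathsf m_j(X_j)$. With $E_j$ the remainder from Lemma 2(b),
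$$X_{j+1}=F'(Z_j)X_j+\eta E_j=(1-\eta)X_j+\eta\Psi'(Z_j)X_j+\eta E_j.$$
Apply $\mathsf s$ to the first expression and $\mathsf m$ to the second. By (3), (5) and Lemma 2(b), there is an absolute constant $C_1\ge1$ with
$$\mathsf s_{j+1}\le\Big(1+\frac1{2T}\Big)\mathsf s_j+C_1\eta p^3\rho^2\,\mathsf m_j,\qquad \mathsf m_{j+1}\le(1+C_1\eta p^3\rho^2)\,\mathsf m_j+C_1\eta p^2\,\mathsf s_j.$$
Let $\phi_j=\mathsf s_j+\mathsf m_j/(4C_1p^2L)$. Using $\eta\le2L/T$ and $p^5L^2\rho^2\le K^{-2}$, we obtain $\phi_{j+1}\le(1+1/T)\phi_j$. Hence $\phi_j\le e\,\phi_t$, which gives the claim. ∎

We can now prove our main technical theorem. Part (a) yields Theorem 2, and part (b) is used for the Newton correction.

**Theorem 3 (The sampled iteration tracks the exact one).**

*(a) With probability at least $1-e^{-L}$, Algorithm 1 does not fail and $\|M_t-N_t\|_t\le\rho$ for all $t\le T$.*

*(b) Fix a linear map $H$ on $\mathbb S$ and a linear functional $\ell$, and let $G(M)=M+H(\Psi(M)-M)$. Suppose that, in the operator norms induced by $|\cdot|_T$, we have $\|\ell\|\le1$, $\|H\|\le2$, and $\|G'(M)\|\le\kappa$ whenever $\|M-N_T\|_T\le2\rho$. Then with probability at least $1-2e^{-L}$,*
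$$|\ell(G(M_T)-G(N_T))|\le(\kappa+\rho)\rho.$$

*Proof.* **The martingale.** Reveal the weights round by round. Within a round, first reveal the probabilities $q_i$, and then reveal the weights one at a time in a uniformly random order of the rows. At any moment, let $Z_0,\dots,Z_T$ be the trajectory obtained by setting all unrevealed weights, including those of later rounds, to $1$. Initially $Z_j=N_j$, and once all weights are revealed, $Z_j=M_j$. We stop the process as soon as $\|Z_j-N_j\|_j>\rho$ for some $j$.

Consider a step in round $t$ before stopping, with $n'$ rows of this round unrevealed, and condition on the past. Then $Z_t=M_t$, and $Z_{j+1}=F(Z_j)$ for $j>t$. We use the notation $u_i,v_i,U,g$ from the proof of Lemma 2, with $N=N_t$. Since $M_t\in\mathcal B(N_t)$,
$$|g_i(M_t)|\le2\sqrt{v_i},\qquad|\tau_i(M_t)|^{p/2}\ge v_i/2.$$
So for each row, either $q_i=1$ and revealing it changes nothing, or $q_i\ge kv_i/2$.

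Revealing that row $i$ has weight $z$ leaves $Z_0,\dots,Z_t$ unchanged, and it changes $Z_{t+1}$ by
$$X=\eta\,U^*y,\qquad y=(z-1)\,g_i(M_t)\,e_i.$$
On the whole disc of Lemma 1 we have $|X|_t\le\eta\cdot\frac2{q_i}\cdot2v_i\le8\eta/k$. Thus $|X|_{t+1}<\rho^2$, and Lemma 4 applies from index $t+1$. For $j>t$, the change $X_j$ in $Z_j$ is holomorphic in $z$ on a neighborhood of the disc, and it vanishes at $z=1$. Lemma 1 gives $\mathbb EX_j=0$. So each stopped $Z_j$ is a martingale, with increments
$$\|X_j\|_j\le|X_j|_j\le C/k.\tag6$$

**The variance.** The row $i$ is uniform among the $n'$ unrevealed rows. For a unit vector $x$, Lemma 1 gives
$$\mathbb E|\langle x,y\rangle|^2\le\frac1{n'}\sum_{i:\,q_i<1}|x_i|^2\cdot\frac4{q_i}\cdot4v_i\le\frac{32}{n'k}.$$
By (4), (3) and Lemma 4,
$$\max\{\mathsf s_j(X_j),\mathsf m_j(X_j)\}^2\le Cp^4L^2\cdot\frac{\eta^2p}{n'k}=\frac{CpL^2}{n'k}.$$
Within one round, the values $1/n'$ sum to at most $1+\log n\le L$. Summing over all steps,
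$$\sum_{\text{steps}}\max\{\mathsf s_j(X_j),\mathsf m_j(X_j)\}^2\le\frac{CpL^3T}{k}\le\frac{C\rho^2}{KL}.\tag7$$

By (F1), (6) and (7), the stopped martingale $Z_j$ ends at distance more than $\rho$ from $N_j$ with probability at most $2d\,e^{-2L}$. The process is therefore stopped with probability at most $2dTe^{-2L}\le e^{-L}$. This proves (a).

**Part (b).** The increment of $\ell(G(Z_T))$ is
$$\Delta=\ell\big(G(Z_T+X_T)-G(Z_T)\big)=\ell\big(G'(Z_T)X_T+HE\big),$$
where $E$ is the remainder of Lemma 2(b). It is holomorphic in $z$ and vanishes at $z=1$, so it has conditional mean zero. By (6) we have $|\Delta|\le C\kappa/k$. By Lemma 2(b),
$$(\mathbb E|\Delta|^2)^{1/2}\le\kappa\,\mathsf s_T(X_T)+Cp^3\rho^2\,\mathsf m_T(X_T)\le(\kappa+\rho)\max\{\mathsf s_T(X_T),\mathsf m_T(X_T)\}.$$
Apply (F1) and (7) to the increments $\Delta/(\kappa+\rho)$. Their sum exceeds $\rho$ in modulus with probability at most $e^{-L}$. Together with (a), this proves (b). ∎

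## 4 Obtaining estimates with few row queries

We first implement Algorithm 1.

*Proof of Theorem 2.* Obtain $M_0$ from (F2), run Algorithm 1 with $\delta=\varepsilon$, and return $N=\mathrm{Re}\,M_T$. Taking the real part does not increase the spectral norm. On the event of Theorem 3(a), Lemma 3 thus gives
$$\|N-N_T\|_T\le\rho,\qquad\|N-M_*\|_{M_*}\le2\rho\le\frac\varepsilon{4p}.\tag8$$

On the same event, every round satisfies
$$\sum_iq_i\le8k\sum_i\tau_i(N_t)^{p/2}=8k\,\mathrm{tr}\big(N_t^{-1}\Psi(N_t)\big)\le8kpd.$$
By a Chernoff bound, only $O(kpd)=\widetilde O(p^{10}d/\varepsilon^2)$ weights per round are nonzero. We abort any run that exceeds its budget. Each $q_i$ is computed from one row query. We draw the support of $z$ with (F3), and then draw the nonzero weights classically. This takes $\widetilde O(T\sqrt{nkpd})=\widetilde O(p^7\sqrt{nd}/\varepsilon)$ queries in total.

For the running time, we must evaluate $q_i$ quickly. In round $t$, compute $B$ with $B^\top B=(\mathrm{Re}\,M_t)^{-1}$. Draw a Johnson–Lindenstrauss matrix $\Pi$ with $O(p^2L)$ rows, and form $\Pi B$. With probability at least $1-e^{-L}$, we have $\|\Pi Ba_i\|_2^2=(1\pm\frac1{2p})\|Ba_i\|_2^2$ for all $i$. Both $M_t$ and $\mathrm{Re}\,M_t$ are within $\rho$ of $N_t$, so $\|\Pi Ba_i\|_2^p$ is then within a factor 2 of $|\tau_i(M_t)|^{p/2}$. Hence
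$$q_i=\min\{1,\,2k\|\Pi Ba_i\|_2^p\}$$
is a valid choice. The sketches add at most $Te^{-L}$ to the failure probability, by comparison with a run that uses exact probabilities whenever a sketch is inaccurate.

Each $q_i$ takes time $\widetilde O(p^2\,\mathrm{nnz}(a_i))$ to evaluate. With fast matrix multiplication, the exact values $\tau_i(M_t)$ for the sampled rows and the update of $M_t$ take time $\widetilde O(kp\,d^\omega)$. Both running times follow. ∎

To improve the dependence on $\varepsilon$, we need to estimate a sum of vectors accurately in many directions that the algorithm does not know. The next lemma combines Jordan's method, as used for mean estimation in [CHJ22], with the separate treatment of large summands from [vAGN24].

**Lemma 5.** *Let $x_1,\dots,x_n\in\mathbb R^D$ each be computable from one query, and let $\sum_i\|x_i\|_2\le B$ and $0<\xi\le B$. With $\widetilde O(\sqrt{nB/\xi})$ quantum queries one can produce a random vector $\hat\mu$ with the following property. For any fixed $y_1,\dots,y_n$ of norm at most one, with probability at least $0.9$ we have $|\langle y_j,\hat\mu-\sum_ix_i\rangle|\le\xi$ for all $j$.*

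*Proof.* Let $\lambda=\sqrt{\log(200n)}$ and $\theta=\xi/(1+\lambda)$. At most $B/\theta$ of the vectors have norm above $\theta$. Find them using (F3), add them up exactly, and treat them as zero from now on. It remains to estimate $\mu=\sum_ix_i$ when $\sum_i\|x_i\|_2^2\le B\theta$.

Let $m=\lceil(B/\theta)^3\rceil$. Prepare the uniform superposition over $s\in\{\pm1\}^{D\times m}$, and define $\gamma(s)\in\mathbb R^D$ by $\gamma(s)_a=m^{-1/2}\sum_ls_{al}$. Fix a small constant $c>0$. Since $\mathbb E_s\gamma\gamma^\top=I$, Markov's inequality shows that $\sum_i\langle\gamma,x_i\rangle^2\le B\theta/c$ for all but a fraction $c$ of the $s$.

For such $s$ and uniform $i$, the variable $n\langle\gamma,x_i\rangle$ has mean $\langle\gamma,\mu\rangle$ and variance at most $nB\theta/c$. By (F4), $\widetilde O(\sqrt{nB/\theta})$ queries give an estimate $\chi$ that is within $c\theta$ of this mean with probability at least $1-c$.

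Run this estimator coherently, apply the phase $e^{\mathrm i\chi/\theta}$, and run the estimator in reverse. Compare the result with the ideal state
$$2^{-Dm/2}\sum_se^{\mathrm i\langle\gamma(s),\mu\rangle/\theta}\,|s\rangle|0\rangle.$$
Their inner product is $\mathbb E\,e^{\mathrm i(\chi-\langle\gamma,\mu\rangle)/\theta}$, which is within $5c$ of 1. For small $c$, their trace distance is at most $1/20$.

The ideal state is a product state. Its qubit $(a,l)$ is $(e^{\mathrm i\varphi_a}|{+1}\rangle+e^{-\mathrm i\varphi_a}|{-1}\rangle)/\sqrt2$, where $\varphi_a=\mu_a/(\theta\sqrt m)$. Measuring in the Pauli $Y$ basis, with suitably labeled outcomes, gives independent signs $o_{al}$ of mean $\sin2\varphi_a$. Output
$$\hat\mu_a=\frac\theta{2\sqrt m}\sum_lo_{al}.$$
In the ideal state, $|\sin x-x|\le|x|^3/6$ gives $\|\mathbb E\hat\mu-\mu\|_2\le B^3/(\theta^2m)\le\theta$. Hoeffding's inequality gives
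$$\Pr\big[|\langle y_j,\hat\mu-\mathbb E\hat\mu\rangle|>\lambda\theta\big]\le2e^{-2\lambda^2}\le\frac1{100n}.$$
A union bound completes the proof. ∎

The final algorithm runs Algorithm 1 only to accuracy $\sqrt\varepsilon$. It then takes one Newton step for the equation $\Psi(M)=M$, and one for the inverse.

> **Algorithm 2: Query-efficient Lewis weight estimates**
>
> **Input:** $A$, $p\ge2$, $0<\varepsilon<1$. All parameters are set with $\delta=\sqrt\varepsilon$.
>
> 1. Compute $M_0$ by (F2), run Algorithm 1, and let $N$ be the real part of its output. Change to coordinates where $N=I$, and put $u_i=a_i/\|a_i\|_2$ and $v_i=\|a_i\|_2^p$.
> 2. Keep each row independently with probability $q_i=\min\{1,kv_i\}$. Let $\hat\Phi(X)=\sum_{i\text{ kept}}\frac{v_i}{q_i}(u_i^\top Xu_i)\,u_iu_i^\top$ and $H=(\mathrm{Id}+\beta\hat\Phi)^{-1}$.
> 3. Run Algorithm 1 again from $M_0$ with fresh randomness, and call the output $M$.
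> 4. Use Lemma 5 with $B=4pd$ and $\xi=\varepsilon/(Kp)$ to obtain an estimate $S$ of $\mathrm{Re}\,\Psi(M)$.
> 5. Let $\hat M=\mathrm{Re}\,M+H(S-\mathrm{Re}\,M)$.
>
> **Return** the quadratic form $Q=2I-\hat M$, expressed in the original coordinates.

*Proof of Theorem 1(a).* Steps 1–3 make $\widetilde O(p^7\sqrt{nd/\varepsilon})$ queries, as in the proof of Theorem 2. Step 4 makes $\widetilde O(p\sqrt{nd/\varepsilon})$ queries.

Condition on the success of step 1. As in (8), we have $\|N-N_T\|_T\le\rho$ and $\|M_*-I\|\le3\rho$. Consequently:

- $\Psi(N)\preceq2pN$, so Lemma 2 applies at $N$;
- the norms at $N$ and $N_T$ agree up to factors $1\pm2\rho$;
- $\mathcal B(N)$ contains $M_*$ and every $Z\in\mathbb S$ with $\|Z-N_T\|_T\le2\rho$.

Let $\Phi=U^*U$, with $U$ taken at $N$, so that $\Psi'(N)=-\beta\Phi$. The operator $\hat\Phi-\Phi$ acts on a space of dimension at most $d^2$. It is a sum of independent centered self-adjoint terms of norm at most $1/k$, with total variance at most $\|\Phi\|/k\le2p/k$. By (F1), $\|\hat\Phi-\Phi\|\le\rho$ with probability at least $1-e^{-L}$. Condition on this as well.

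The map $H$ is self-adjoint, has norm at most one, and sends real matrices to real matrices. Let $G(Z)=Z+H(\Psi(Z)-Z)$. Then $G(M_*)=M_*$, and
$$G'(Z)=H\big(\beta(\hat\Phi-\Phi)+\Psi'(Z)-\Psi'(N)\big).$$
By Lemma 2(a), $\|G'(Z)\|\le Cp^3\rho\le 1$ on $\mathcal B(N)$. Lemma 3 now gives $\|G(N_T)-M_*\|_F\le C\rho^2$.

The second run is independent of $N$ and $H$ given $M_0$. Apply Theorem 3 to it with $\kappa=Cp^3\rho$ and each of the functionals $X\mapsto\frac12u_i^\top Xu_i$. With probability at least $1-3ne^{-L}$, we get $M\in\mathcal B(N)$ and
$$|u_i^\top(G(M)-M_*)u_i|\le Cp^3\rho^2\qquad\text{for all }i.\tag9$$

In step 4, the summands are the real symmetric matrices $v_i\,\mathrm{Re}(\hat\tau_i(M)^\beta)\,u_iu_i^\top$. Their Frobenius norms add up to at most $2\sum_iv_i\le4pd$, as required. Apply Lemma 5 with the test vectors $H(u_iu_i^\top)$. Since $\hat M-\mathrm{Re}\,G(M)=H(S-\mathrm{Re}\,\Psi(M))$, with probability at least $0.9$ we have
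$$|u_i^\top(\hat M-\mathrm{Re}\,G(M))u_i|\le\frac\varepsilon{Kp}\qquad\text{for all }i.\tag{10}$$

Finally, $M_*^{-1}-(2I-M_*)=M_*^{-1}(I-M_*)^2$ has spectral norm at most $C\rho^2$. Combine this with (9), (10) and $p^3\rho^2\le\varepsilon/(Kp)$ to get
$$u_i^\top Qu_i=\Big(1\pm\frac{C\varepsilon}{Kp}\Big)\,u_i^\top M_*^{-1}u_i\qquad\text{for all }i.$$
Multiplying by $\|a_i\|_2^2$ and raising to the power $p/2$ gives an $\varepsilon$-estimate of $w_i$. The failure probabilities add up to less than $1/3$. ∎

## 5 Lower bounds

Both lower bounds reduce from a counting problem, to which the standard adversary argument applies.

**Lemma 6.** *Consider $m$ groups of $h$ bits, where each group contains $j$ or $j+1$ ones and $0\le j\le h/2$. Determining the number of groups with $j+1$ ones, with probability at least $2/3$, takes $\Omega(m\sqrt{h(j+1)})$ quantum queries.*

*Proof.* Ambainis's theorem [Amb02] has the following special case. Suppose that two sets of inputs must be distinguished, and that every input in the first (second) set has at least $\nu$ (respectively $\nu'$) Hamming neighbors in the other set. Then $\Omega(\sqrt{\nu\nu'})$ queries are needed.

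Take the inputs with exactly $\lfloor m/2\rfloor$ groups of $j+1$ ones, and those with exactly $\lfloor m/2\rfloor+1$. Then $\nu\ge mh/4$ and $\nu'\ge m(j+1)/2$. ∎

*Proof of Theorem 1(b).* In both reductions, a row query costs $O(1)$ bit queries. We only use estimates for rows that are fixed in advance, so reading them costs no queries. We pad $A$ with zero rows where needed.

**The first bound.** Let $j=\lfloor1/(8\varepsilon)\rfloor$ and $h=\lfloor n/d\rfloor-1$. Then $h\ge2j$ and $h\ge n/(2d)$. Take $d$ groups of $h$ bits. For each $l\in[d]$, include one fixed row $e_l$, and a row $x\,e_l$ for each bit $x$ of group $l$.

The fixed row $e_l$ has Lewis weight $1/(j+1)$ or $1/(j+2)$, according to the count in its group. Since $\varepsilon(2j+3)<1$, an $\varepsilon$-estimate tells these apart. Lemma 6 gives $\Omega(d\sqrt{h/\varepsilon})=\Omega(\sqrt{nd/\varepsilon})$.

**The second bound.** By the first bound we may assume $p\ge4$. Fix a small constant $c>0$, and put $y=30\varepsilon/p$ and $m=\lfloor c/y\rfloor$. For small $\varepsilon$ we have $y\le c/p$ and $m=\Theta(p/\varepsilon)$, and $2m\le d$ by assumption. Take $\lfloor d/(2m)\rfloor$ disjoint complete bipartite graphs with sides of size $m$ on the vertex set $[d]$. Their edge set $\mathcal E$ has size $\Theta(pd/\varepsilon)$, and $|\mathcal E|\le n/20$.

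Give each edge a group of $h=\lfloor n/(2|\mathcal E|)\rfloor$ bits containing at most one 1. Call the edge *present* if there is a 1. Define $\lambda>0$ by $2^\beta\lambda^p=y$. The rows of $A$ are:

- $e_l$ for each $l\in[d]$;
- $x\lambda(e_l+e_{l'})$ for each edge $\{l,l'\}$ and each bit $x$ of its group;
- two test rows $\zeta(e_l\pm e_{l'})$ for each edge, where $\zeta>0$ is tiny.

We first locate $M_*$ when $\zeta=0$. Consider matrices $M=D+B$ in the following box. The matrix $D$ is diagonal with $|D_{ll}-1|\le\frac1{10p}$. The matrix $B$ is symmetric, with entries in $[y/2,2y]$ on present edges and zero elsewhere. Writing $P=M^{-1}$, the equation $M=\Psi(M)$ becomes
$$B_{ll'}=y\Big(\frac{P_{ll}+P_{l'l'}+2P_{ll'}}2\Big)^\beta\ \text{ for present edges},\qquad D_{ll}=P_{ll}^\beta+\sum_{l'}B_{ll'}.\tag{11}$$
The row sums of $B$ are at most $2c$. So $M\succ0$, and the Neumann series gives
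$$P=D^{-1}-D^{-1}BD^{-1}\quad\text{up to an entrywise error of }Ccy.\tag{12}$$

We check the signs of the equations (11) on opposite faces of the box.

- The base in the first equation is $1\pm\frac1{5p}$, so its right side lies strictly between $y/2$ and $2y$.
- If $D_{ll}=1-\frac1{10p}$, then $P_{ll}\ge1$, so the right side of the second equation exceeds $D_{ll}$.
- If $D_{ll}=1+\frac1{10p}$, then $P_{ll}\le1-\frac1{20p}$. Since $\beta\ge p/4$, that right side is at most $e^{-1/80}+2c<D_{ll}$.

By the Poincaré–Miranda theorem, (11) has a solution in the box. By uniqueness, this solution is $M_*$.

For an edge $\{l,l'\}$ and $P=M_*^{-1}$, consider
$$\Lambda=\frac p2\log\frac{P_{ll}+P_{l'l'}-2P_{ll'}}{P_{ll}+P_{l'l'}+2P_{ll'}}.$$
If the edge is present, (12) gives $P_{ll'}\le-y/3$, and so $\Lambda>0.3\,py=9\varepsilon$. If it is absent, then $|P_{ll'}|\le Ccy$, and so $|\Lambda|<\varepsilon$.

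The minimizer of (2) depends continuously on $\zeta^p$, by the implicit function theorem. There are finitely many inputs, so these strict inequalities hold for all of them at some fixed $\zeta>0$. For this $\zeta$, the quantity $\Lambda$ is the logarithm of the ratio of the Lewis weights of the edge's two test rows. Their $\varepsilon$-estimates determine $\Lambda$ to within $3\varepsilon$, and hence reveal whether the edge is present. Lemma 6 with $j=0$ gives the bound $\Omega(|\mathcal E|\sqrt h)=\Omega(\sqrt{pnd/\varepsilon})$. ∎
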